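# Worst-Case Tracking from Noisy Historical Outputs: A Convex Program That Is Nearly Lossless up to Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats finite-horizon worst-case tracking when the outputs of both the historical and the recent data are noisy. The inputs are known exactly, and the noise obeys one energy bound. The plant is only known to be linear and time-invariant, of order at most $n$, with poles in a disc of known radius $\rho\le1$. The plants that explain such data form a nonconvex set.

For every fixed $\eta\in(0,1]$, we construct a semidefinite program of polynomial size whose solutions give an input sequence and a cost bound valid for all these plants. The optimal bound is compared with the exact min-max cost for a larger order $n'$ and a noise level enlarged by the factor $1+\eta$. It is at most $1+\eta$ times that cost, plus $\eta$ times the weighted energy bound of the recent noise. The order $n'$ is proportional to the number of outputs, and is polynomial in $n$ and in the logarithm of the signal lengths, with exponent $O(1/\eta)$. No assumption is made on excitation or on the signal-to-noise ratio.

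For $\rho<1$, even $n$, and a cost that includes the free response after the horizon, we also give a semi-infinite convex program with $n'=2n$. It loses a factor 2 in cost and a factor 3 in noise level.

## I. Introduction

Recorded trajectories can take the place of a model in control design. For exact data, this is made precise by the Fundamental Lemma [2], which underlies data-enabled predictive control [3]. For bounded noise, the natural aim is to optimize performance against all systems that could have produced the data. When the noise enters the state equation additively and obeys a quadratic bound, lossless linear matrix inequality (LMI) conditions are available for several design problems [4].

Xu, Turan, Guo and Ferrari-Trecate [1] consider measurement noise. They turn finite-horizon worst-case tracking into an equivalent semidefinite program (SDP), provided that only the *recent* outputs, which fix the initial state, are noisy. The *historical* data, which fix the dynamics, must be exact. They leave noisy historical data as an open problem. In that case the unknown coefficients of the plant multiply the unknown noise, and the S-lemma no longer applies.

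Existing methods address this difficulty in three ways. Robust predictive controllers use regularization or tubes to obtain sufficient conditions for stability, constraint satisfaction or cost bounds [5]–[7]. Perturbation arguments bound the suboptimality or the prediction error when the noise is small enough [8], [9]. Moment and sum-of-squares hierarchies describe the consistent plants in the limit, at a size that grows combinatorially with the relaxation degree [10], [11]. There are also convex methods for fitting a single model [12], [13], but a good fit does not determine the worst-case cost.

One can restore convexity by dropping the order bound and treating all Markov parameters as independent unknowns. The design then guards against plants whose order is as large as the horizon. To our knowledge, no polynomial-size program for measurement noise was known to be nearly lossless, on all data, with respect to a substantially smaller order.

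This paper gives such a program, for exact inputs, one energy bound on the output noise, and plants of spectral radius at most $\rho\le1$. Let $W_{k,\theta}(u)$ be the worst-case cost of the input $u$ over all such plants of order at most $k$ that explain the data with $\theta$ times the nominal noise level. The value $\Gamma(u)$ of the program satisfies

$$W_{n,1}(u)\le\Gamma(u)\le(1+\eta)\,W_{n',1+\eta}(u)+\eta q\qquad\text{for every }u .$$

Here $q$ is the energy bound of the recent noise times the norm of the output weight. The main features of the result are the following.

1. It holds for every data set that some admissible plant explains. Persistence of excitation, small noise, controllability and observability are not required.
2. The losses in cost and in noise level are arbitrarily small.
3. For fixed $\eta$, the order $n'$ grows polynomially with $n$ and polylogarithmically with the signal lengths. If $\rho<1$, it is bounded independently of these lengths.

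The result is theoretical. The order $n'$ is very large, and $W_{n',1+\eta}$ can be much larger than $W_{n,1}$. Section V-B reduces the order to $2n$ in a more restrictive setting, at the price of constant factors.

The proof replaces the output error of an unknown plant by equation errors passed through Laguerre filters from a fixed list. The key step is to construct a causal filter bank that cancels the unknown poles and nearly preserves energy on *every* initial time window. The same property lets us turn any solution of the relaxation back into a plant.

Several ingredients come from earlier work. Prefiltered equation errors and Laguerre models are classical [14], [15]. Bounded filters adapted to unknown modes are central to the estimation theory of Juditsky and Nemirovski, for which see [16]. Polynomials with prescribed zeros and norm close to one go back to Halász [17], and bounded analytic partitions of unity are familiar from the corona problem [18]. The return to a plant uses Maurey's sampling argument [19] and the rank reduction behind the S-lemma [20].

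This paper is organized as follows. Section II contains preliminaries, and Section III formulates the problem. The SDP is derived and analyzed in Section IV. Generalizations are given in Section V, and Section VI concludes.

**Notation.** For Hermitian matrices, $X\ge0$ means positive semidefinite. We write $\operatorname{He}X=(X+X^*)/2$ and $\|x\|_Q^2=x^*Qx$. Matrix norms are spectral norms. A sequence is identified with its power series in the delay variable $z$. For $\phi$ analytic at $0$, $\mathcal T_t(\phi)$ is the $t\times t$ lower triangular Toeplitz matrix of multiplication by $\phi$. The letter $K$ denotes absolute constants, which may change from line to line.

## II. Preliminaries on Responses of Bounded Order

Fix $\rho\in(0,1]$. We consider systems

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$

with $m$ inputs, $p$ outputs, and $A$ of spectral radius at most $\rho$.

The system is run twice, from unrelated initial states, and time is counted from $0$ in each run. The *historical run* has length $T_d\ge2$ and input $\bar u$. The *online run* has length $T_{\rm ini}+T_f$. Its input consists of the recent input $u_{\rm ini}$ followed by the control sequence $u$. Put

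$$v=(\bar u,\operatorname{col}(u_{\rm ini},u)),\qquad T=\max\{T_d,\,T_{\rm ini}+T_f\}.$$

A *signal* is a pair $y=(y^h,y^o)$ of $\mathbb C^p$-valued sequences with the lengths of the two runs. Filters act on each run separately, and the result is truncated to the length of the run.

A *response of order $k$* is the signal produced from $v$ by a real system (1) with at most $k$ states and some pair of initial states. If the matrices and initial states may be complex, we speak of a *complex response*. A *$k$-denominator* is a polynomial $a(z)=\prod_{i=1}^k(1-\lambda_iz)$ with $|\lambda_i|\le\rho$.

**Lemma 1.**

1. Every response of order $k$ equals $(bv+c)/a$. Here $a$ is a real $k$-denominator, $b$ is a real polynomial matrix of degree at most $k$, and $c=(c^h,c^o)$ is a pair of real polynomial vectors of degree less than $k$.
2. Conversely, any single-output map $v'\mapsto(bv'+c)/a$, with $a$ a $k$-denominator and with these degree bounds, has a realization with $k$ states and spectral radius at most $\rho$. The realization is real if the polynomials are real.
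3. A linear combination of responses of orders $k_1$ and $k_2$ has order $k_1+k_2$. The same holds for complex responses.
4. If $y$ is a complex response of order $k$, then $\operatorname{Re}y\pm\operatorname{Im}y$ are responses of order $2k$.

*Proof.* For 1), take $a=\det(I-zA)$ and use the adjugate formula. For 2), use the observer canonical form, whose initial state consists of the coefficients of $c$. For 3), connect the systems in parallel. For 4), split the state into real and imaginary parts. ∎

Next we fix the filters used in the design. Let $\ell\ge0$ be the largest integer with $2^{-\ell}\ge\max\{1-\rho,1/T\}$, and set

$$\mathcal P=\{(1-2^{-k})e^{2\pi\mathrm ij/2^k}:\ 0\le k\le\ell,\ 0\le j<2^k\}.$$

This set has fewer than $2T$ points, all of modulus at most $\rho$ and less than $1$. For $\mu\in\mathcal P$, the function

$$x_\mu(z)=\frac{z-\bar\mu}{1-\mu z}$$

is an automorphism of the unit disc. It satisfies

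$$x_\mu'(z)=\frac{1-|\mu|^2}{(1-\mu z)^2},\qquad |x_\mu'(z)|\,(1-|z|^2)=1-|x_\mu(z)|^2.\tag{2}$$

Let $M$ be an integer, to be chosen in Lemma 5. The *Laguerre space* $\mathcal L_\mu$ consists of the complex polynomials in $x_\mu$ of degree at most $M$. Equivalently, it consists of the functions $b(z)/(1-\mu z)^M$ with $\deg b\le M$. For $\phi=\sum_k\phi_kx_\mu^k$, put $\|\phi\|_\mu^2=\sum_k|\phi_k|^2$. Then

$$\max\{\|\phi\|_\mu,\ \|\mathcal T_T(\phi)\|\}\le\sup_{|z|\le1}|\phi(z)|\le\sqrt{M+1}\,\|\phi\|_\mu .\tag{3}$$

## III. Problem Formulation

Let $\bar y$ and $y_{\rm ini}$ be the measured historical and recent outputs, and let $r$ be the reference. Collect them in the real signal

$$y^\circ=(\bar y,\operatorname{col}(y_{\rm ini},r)).$$

Given noise scales $\bar\epsilon,\epsilon>0$ and real weights $Q\ge0$, $R>0$, define

$$\|y\|_{\rm d}^2=\frac1{\bar\epsilon^2}\sum_{k<T_d}\|y^h_k\|^2+\frac1{\epsilon^2}\sum_{k<T_{\rm ini}}\|y^o_k\|^2,\qquad \|y\|_{\rm f}^2=\sum_{k=T_{\rm ini}}^{T_{\rm ini}+T_f-1}\|y^o_k\|_Q^2 .$$

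For a response $y$, the quantity $\|y^\circ-y\|_{\rm d}$ is the noise level needed to explain the data, and $\|y^\circ-y\|_{\rm f}^2$ is the tracking error.

**Definition 2.** A response $y$ of order $k$ is *$(k,\theta)$-feasible* if $\|y^\circ-y\|_{\rm d}\le\theta$.

Throughout the paper we assume that an $(n,1)$-feasible response exists, where $n\ge1$. This holds whenever the true plant and noise satisfy the prior bounds. By causality, it does not depend on $u$. Set

$$E_{k,\theta}(u)=\sup_{y\ (k,\theta)\text{-feasible}}\|y^\circ-y\|_{\rm f}^2,\qquad W_{k,\theta}(u)=\|u\|_R^2+E_{k,\theta}(u),$$

where $\|u\|_R^2=\sum_k\|u_k\|_R^2$.

**Problem P1.** Find an input sequence $u$ that minimizes $W_{n,1}(u)$.

The cost is that of [1]. The maximization now ranges over the plant as well as over its initial state.

We call a seminorm on signals a *prefix seminorm* if

$$\|y\|^2=\sum_{k<t_1}\|y^h_k\|_{Q_1}^2+\sum_{k<t_2}\|y^o_k\|_{Q_2}^2$$

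for some $t_1,t_2$ and real $Q_1,Q_2\ge0$. The seminorm $\|\cdot\|_{\rm d}$ is of this kind. Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be the prefix seminorms with $Q_1=0$, $Q_2=Q$, and with $t_2=T_{\rm ini}$ and $t_2=T_{\rm ini}+T_f$, respectively. Then

$$\|y\|_{\rm f}^2=\|y\|_{(1)}^2-\|y\|_{(0)}^2,\qquad \|y\|_{(0)}^2\le q\,\|y\|_{\rm d}^2,\qquad q:=\epsilon^2\|Q\|.\tag{4}$$

Seminorms are extended to tuples of signals by summing squares.

## IV. Robust Controller Design

Section IV-A constructs filter banks that cancel the poles of a plant and nearly preserve all prefix seminorms. Section IV-B uses them to bound the tracking error by LMIs. Section IV-C shows that this bound is nearly attained by a plant of controlled order. The main theorem follows in Section IV-D.

### A. Tight Filter Banks

Fix $\beta\in(0,1/4]$.

**Definition 3.** A finite family $(\mu_j,\phi_j)$, $j=1,\dots,J$, with $\mu_j\in\mathcal P$ and $\phi_j\in\mathcal L_{\mu_j}$, is a *tight bank* if

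$$\sum_j\mathcal T_T(\phi_j)^*\mathcal T_T(\phi_j)\le I,\qquad \operatorname{He}\sum_j\mathcal T_T(\phi_j)^2\ge(1-\beta^2)I,\qquad \sum_j\|\phi_j\|_{\mu_j}^2\le M.\tag{5}$$

The points $\mu_j$ may repeat. For a signal $e$ and a tuple of signals $\delta=(\delta_j)_j$, write

$$\Phi e=(\phi_je)_j,\qquad \Psi\delta=\sum_j\phi_j\delta_j .$$

Both maps are causal. The next lemma shows that they behave almost like an isometry and its adjoint.

**Lemma 4.** For a tight bank and any prefix seminorm,

$$(1-2\beta^2)\|e\|^2\le\|\Phi e\|^2\le\|e\|^2 .\tag{6}$$

Moreover, with $g=\Psi\delta$,

$$\Big|\,\|\Phi e+\delta\|^2-\|e+g\|^2-\|\delta-\Phi g\|^2\Big|\le(4\beta+2\beta^2)(\|e\|+\|\delta\|)^2.\tag{7}$$

*Proof.* Truncate each run and multiply its samples by $Q_1^{1/2}$ or $Q_2^{1/2}$. The seminorm becomes a Euclidean norm, and $\phi_j$ acts as a direct sum of matrices $\mathcal T_t(\phi_j)$ with $t\le T$. We work in this Euclidean space.

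The vectors supported on the last $t$ coordinates form an invariant subspace of $\mathcal T_T(\phi)$, on which it acts as $\mathcal T_t(\phi)$. Hence the first two inequalities in (5) hold with $t$ in place of $T$. This gives $\|\Phi\|\le1$ and $\operatorname{He}(\Psi\Phi)\ge(1-\beta^2)I$.

If $\Pi$ reverses the order of the coordinates, every Toeplitz matrix $X$ satisfies $XX^*=\Pi\,\overline{X^*X}\,\Pi$. Therefore a row of Toeplitz matrices has the same norm as the corresponding column, and $\|\Psi\|\le1$.

It follows that $\|\Phi e\|\ge\|\Psi\Phi e\|\ge(1-\beta^2)\|e\|$, which proves (6). Also,

$$\|(\Phi-\Psi^*)e\|^2\le2\|e\|^2-2\operatorname{Re}\langle\Psi\Phi e,e\rangle\le2\beta^2\|e\|^2.$$

Put $o=\delta-\Phi g$. Then $\Phi^*o=(\Phi^*-\Psi)\delta+(I-\Phi^*\Phi)g$, so

$$\|\Phi^*o\|\le(\sqrt2\beta+2\beta^2)\|\delta\|\le2\beta\|\delta\|.$$

Finally,

$$\|\Phi e+\delta\|^2=\|\Phi(e+g)\|^2+\|o\|^2+2\operatorname{Re}\langle e+g,\Phi^*o\rangle .$$

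Together with (6) and $\|e+g\|\le\|e\|+\|\delta\|$, this gives (7). ∎

The following lemma is the central construction. It allows repeated poles, clustered poles and, when $\rho=1$, poles on the unit circle.

**Lemma 5.** There is an absolute constant $K_0\ge1$ with the following property. Let

$$M=\big\lceil(n(\ell+1)/\beta)^{K_0/\beta}\big\rceil .\tag{8}$$

For every $n$-denominator $a$, there is a bank that satisfies the three inequalities (5) strictly, and for which

$$\phi_j\,b/a\in\mathcal L_{\mu_j}\quad\text{for all }j\text{ and all polynomials }b\text{ of degree at most }n.\tag{9}$$

*Proof.* Write $a=\prod_i(1-\lambda_iz)$ and $\lambda_i=|\lambda_i|e^{2\pi\mathrm it_i}$ with $t_i\in[0,1)$.

*Step 1: choice of the nodes.* Let

$$\mu_k(t)=(1-2^{-k})\exp\big(2\pi\mathrm i\lfloor2^kt\rfloor/2^k\big),\qquad \mathcal M=\{\mu_k(t_i):0\le k\le\ell,\ 1\le i\le n\}.$$

Then $\mathcal M\subset\mathcal P$ and $|\mathcal M|\le n(\ell+1)$. Put $h(z)=\max_{\nu\in\mathcal M}|x_\nu'(z)|$. We claim that

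$$h(z)\,|1-\lambda z|\ge1/578\tag{10}$$

in each of two cases:

- $\lambda=\mu_{k_0}(t_i)\in\mathcal M$ and $|z|\le1$;
- $\lambda=\lambda_i$ and $|z|\le1-1/T$, in which case we set $k_0=\ell$.

Let $\varrho=|1-\lambda z|$. In both cases $2^{-k_0-1}\le\varrho\le2$ and $1-|\lambda|\le\varrho$. Choose $k\in\{0,\dots,k_0\}$ with $\varrho/2\le2^{-k}\le2\varrho$, and let $\nu=\mu_k(t_i)$. Comparing moduli and arguments gives

$$|\nu-\lambda|\le2^{-k}+2\pi2^{-k}+(1-|\lambda|)\le16\varrho .$$

Thus $|1-\nu z|\le17\varrho$, and $|x_\nu'(z)|\ge2^{-k}/(17\varrho)^2\ge1/(578\varrho)$. This proves (10).

*Step 2: an analytic partition of unity.* Let $0<s\le1/8$. Using principal branches on the closed unit disc, define for $\mu\in\mathcal M$

$$G_\mu=(1-|\mu|^2)^s(1-\mu z)^{-2s},\qquad f_\mu=G_\mu\Big(\sum_{\nu\in\mathcal M}G_\nu^2\Big)^{-1/2}.$$

Each $G_\nu^2$ has argument at most $2\pi s$ in absolute value. Hence $|\sum_\nu G_\nu^2|\ge\cos(2\pi s)\sum_\nu|G_\nu|^2$, the functions $f_\mu$ are analytic, and

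$$\sum_\mu f_\mu^2=1,\qquad\sum_\mu|f_\mu|^2\le1+Ks^2.\tag{11}$$

Fix $\mu$ and put $\Lambda(z)=h(z)/|x_\mu'(z)|\ge1$. We have $|G_\nu|=|x_\nu'|^s$, and (10) gives $|G_\nu'/G_\nu|\le2s/|1-\nu z|\le Ksh$. Therefore

$$|f_\mu|\le2\Lambda^{-s},\qquad|f_\mu'|\le Ksh\,|f_\mu|.\tag{12}$$

*Step 3: polynomial approximation.* Define $F$ by $F(x_\mu(z))=f_\mu(z)$, and write $x=x_\mu(z)$. By (2), $\Lambda\le1/(1-|x|)$ in the open disc. So (12) yields

$$|F'(x)|\le Ks\Lambda^{1-s}\le Ks(1-|x|)^{s-1}.$$

Let $0<\sigma\le1/n$. Integration along a radius gives $|F(x)-F((1-\sigma)x)|\le K\sigma^s$.

Put $N=\lceil\sigma^{-2}\rceil$, so that $(1-\sigma)^N\le e^{-1/\sigma}\le\sigma^2$. The Taylor coefficients of $F$ are bounded by $2$. Hence the Taylor polynomial $P$ of degree $N$ of $F((1-\sigma)x)$ satisfies

$$|P(x)-F(x)|\le K\sigma^s\qquad(|x|\le1).\tag{13}$$

*Step 4: cancelling the poles.* Consider the polynomial

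$$\Theta(t)=(1-t)\sum_{k<N}((1-\sigma)t)^k=\frac{1-t}{1-(1-\sigma)t}\Big(1-((1-\sigma)t)^N\Big).$$

For $|t|\le1$, the fraction has modulus at most $2/(2-\sigma)\le1+\sigma$, and it differs from $1$ by $\sigma t/(1-(1-\sigma)t)$. Consequently

$$|\Theta(t)|\le(1+\sigma)^2,\qquad|1-\Theta(t)|\le\min\Big\{1,\frac{2\sigma}{|1-t|}\Big\}+2\sigma^2.\tag{14}$$

Let $\tau_i=(\lambda_i-\mu)/(1-\bar\mu\lambda_i)$, so that $|\tau_i|\le1$. Direct calculation gives

$$1-\tau_ix_\mu(z)=\frac{(1-|\mu|^2)(1-\lambda_iz)}{(1-\bar\mu\lambda_i)(1-\mu z)}.\tag{15}$$

Put $d_1=|1-\mu z|$ and $d_2=|1-\lambda_iz|$. For $|z|\le1$, both $|1-\overline{\mu z}\,\lambda_iz|$ and $1-|z|^2$ are at most $d_1+d_2$. Hence $|1-\bar\mu\lambda_i|\le2(d_1+d_2)$. For $|z|\le1-1/T$, (15) and (10) now give

$$|1-\tau_ix|\ge|x_\mu'|\,\frac{d_1d_2}{2(d_1+d_2)}\ge\frac{|x_\mu'|}4\min\{d_1,d_2\}\ge\frac1{K\Lambda}.$$

Combining this with (12), (14) and $\min\{1,t\}\le t^s$, we obtain

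$$|f_\mu|\,|1-\Theta(\tau_ix)|\le K\sigma^s\qquad(|z|\le1-1/T).\tag{16}$$

Define

$$\hat\phi_\mu=P(x_\mu)\prod_{i=1}^n\Theta(\tau_ix_\mu).$$

Since $\sigma\le1/n$, all partial products of the factors $\Theta(\tau_ix_\mu)$ are bounded by $e^2$. Telescoping the product and using (13) and (16) gives

$$\sup_{|z|\le1}|\hat\phi_\mu|\le K,\qquad\sup_{|z|\le1-1/T}|\hat\phi_\mu-f_\mu|\le Kn\sigma^s.\tag{17}$$

By (15), $\prod_i(1-\tau_ix_\mu)$ is a constant multiple of $a/(1-\mu z)^n$. If $\deg b\le n$, then $b/(1-\mu z)^n$ is a polynomial in $x_\mu$ of degree at most $n$. Hence $\hat\phi_\mu b/a$ is a polynomial in $x_\mu$ of degree at most $(n+1)N$.

*Step 5: choice of the parameters.* Conjugation by $\operatorname{diag}((1-1/T)^k)$ shows that

$$\|\mathcal T_T(f)\|\le e\sup_{|z|\le1-1/T}|f(z)|$$

for every $f$ analytic in the unit disc. Choose $\sigma$ so that $n\sqrt{n(\ell+1)}\,\sigma^s=s^2$. This implies $\sigma\le1/n$.

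By (17), the column formed by the matrices $\mathcal T_T(\hat\phi_\mu)$ is within $Ks^2$ of the column formed by the $\mathcal T_T(f_\mu)$. The same is true of the rows. By (11) and Parseval's identity, the latter column and row have norm at most $1+Ks^2$, and their product is $I$.

Thus, for a suitable absolute constant $K_1$, the filters $\phi_\mu=\hat\phi_\mu/(1+K_1s^2)$ satisfy

$$\sum_\mu\mathcal T_T(\phi_\mu)^*\mathcal T_T(\phi_\mu)<I,\qquad\Big\|\sum_\mu\mathcal T_T(\phi_\mu)^2-I\Big\|\le Ks^2.$$

Take $s$ to be a small absolute multiple of $\beta$, so that $Ks^2<\beta^2$. By (3) and (17), $\sum_\mu\|\phi_\mu\|_\mu^2\le Kn(\ell+1)$. This sum and the degree $(n+1)N$ are both less than the number in (8) when $K_0$ is large enough. ∎

From now on, $M$ is given by (8).

### B. Reformulation of the Tracking Error Constraint

A *test law* at $\mu\in\mathcal P$ is a triple $\xi=(\phi,\psi,\chi)$ with entries in $\mathcal L_\mu$. Here $\phi$ is scalar, $\psi$ is a $p\times m$ matrix, and $\chi=(\chi^h,\chi^o)$ is a pair of $p$-vectors. Its *residual* is the signal

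$$e(\xi)=\phi y^\circ-\psi v-\chi .$$

The residual is linear in $\xi$ and affine in $u$. By causality, $\|e(\xi)\|_{\rm d}$ does not depend on $u$.

A finite family of test laws $\xi_j$ is *admissible* if its filters $\phi_j$ form a tight bank and $\sum_j\|e(\xi_j)\|_{\rm d}^2\le1$. Define

$$V(u)=\sup\Big\{\sum_j\|e(\xi_j)\|_{\rm f}^2:\ (\xi_j)_j\text{ admissible}\Big\}.$$

For scalars $\alpha_1,\alpha_2\ge0$ and Hermitian $T\times T$ matrices $Z_1,Z_2\ge0$, consider the inequality

$$\|e(\xi)\|_{\rm f}^2\le\alpha_1\|e(\xi)\|_{\rm d}^2+\alpha_2\|\phi\|_\mu^2+\operatorname{tr}\big(Z_1\mathcal T_T(\phi)^*\mathcal T_T(\phi)\big)-\operatorname{Re}\operatorname{tr}\big(Z_2\mathcal T_T(\phi)^2\big),\tag{18}$$

and put

$$\omega(\alpha,Z)=\alpha_1+M\alpha_2+\operatorname{tr}Z_1-(1-\beta^2)\operatorname{tr}Z_2 .$$

**Lemma 6.** For every $u$,

$$E_{n,1}(u)\le(1+\beta)V(u)+\beta q.\tag{19}$$

Moreover, $V(u)$ is the infimum of $\omega(\alpha,Z)$ over the multipliers for which (18) holds for all $\mu\in\mathcal P$ and all test laws at $\mu$. The infimum is attained if it is finite.

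*Proof.* Let $y=(bv+c)/a$ be $(n,1)$-feasible, and put $e=y^\circ-y$. Take the bank of Lemma 5 for $a$. By (9), the triples

$$\xi_j=(\phi_j,\ \phi_jb/a,\ \phi_jc/a)$$

are test laws, and $e(\xi_j)=\phi_je$. This family satisfies all admissibility conditions strictly, because $\|\Phi\|<1$. By (4) and (6),

$$V(u)\ge\|\Phi e\|_{(1)}^2-\|\Phi e\|_{(0)}^2\ge(1-2\beta^2)\|e\|_{\rm f}^2-2\beta^2q .$$

Since $\beta\le1/4$, this implies (19).

Summing (18) over an admissible family shows that $V(u)\le\omega(\alpha,Z)$.

For the converse, suppose that $V(u)<\infty$. To each finite family of test laws, associate the objective and the four sums that appear in the admissibility conditions. These tuples form a convex cone, because families can be scaled and concatenated. On this cone the objective and the constraints are affine, and we have just found a strictly feasible point.

Under these conditions, the Lagrange multiplier theorem [21, Sec. 8.3] provides $\alpha_1,\alpha_2\ge0$ and $Z_1,Z_2\ge0$ for which the Lagrangian is at most $V(u)$ on the whole cone. Evaluating it at the zero family gives $\omega(\alpha,Z)\le V(u)$. Evaluating it at large multiples of a single test law gives (18). ∎

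### C. From Test Laws to Feasible Responses

An admissible family need not come from a plant, and it may have arbitrarily many members. We first convert it into a random response of bounded order. The following lemma then removes the randomness.

**Lemma 7.** Let $Y$ be a random response of order $k$ that takes finitely many values. If $\mathbb E\|y^\circ-Y\|_{\rm d}^2\le\theta^2$, then

$$E_{2k,\theta}(u)\ge\mathbb E\|y^\circ-Y\|_{\rm f}^2 .$$

*Proof.* Maximize the expected tracking error over the probabilities of the values of $Y$, subject to the bound $\theta^2$. This linear program has an optimal solution supported on at most two values $y_1,y_2$. We may therefore assume that $Y=(1-t)y_1+ty_2$ with $t$ a real random variable. Every point of this line is a response of order $2k$.

Along the line, $\|y^\circ-Y\|_{\rm d}^2$ is a nonnegative quadratic in $t$. If it is constant, every value of $Y$ is feasible, and the claim follows.

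Otherwise it equals $c_1(t-t_0)^2+c_2$ with $c_1>0$. Let $\varsigma^2=\mathbb E(t-t_0)^2$. Since $|\mathbb Et-t_0|\le\varsigma$, there is a distribution on $\{t_0-\varsigma,t_0+\varsigma\}$ with the same first two moments as $t$. Both points are $(2k,\theta)$-feasible. The expected tracking error is unchanged, because it is the expectation of a quadratic in $t$. At one of the two points the tracking error is at least this expectation. ∎

**Lemma 8.** Let $\beta<1/25$, $L=\lceil2M^2/\beta^2\rceil$ and $n'=64pML$. For every $u$,

$$(1-25\beta)\,V(u)\le(1+25\beta)\,E_{n',1+25\beta}(u)+100\beta q .\tag{20}$$

*Proof.* Fix an admissible family $\xi_1,\dots,\xi_J$ and an $(n,1)$-feasible response $y^0$. Put

$$e=y^\circ-y^0,\qquad\delta_j=\phi_jy^0-\psi_jv-\chi_j .$$

The tuple of residuals is then $\mathbf e=\Phi e+\delta$.

Apply Lemma 1.2 to each row of $\delta_j$, with inputs $(y^0,v)$ and $k=M+1$. This shows that $\delta_j$ is a complex response of order $n+p(M+1)\le3pM$. In the same way, multiplying a complex response by a filter $\phi_j$ adds at most $pM$ to its order.

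*Sampling.* Let $g=\Psi\delta$, and let $\pi_j$ be probabilities proportional to $\|\mathcal T_T(\phi_j)\|^2$. Draw $j_1,\dots,j_L$ independently with these probabilities, and set

$$\tilde g=\frac1L\sum_{l=1}^L\frac{\phi_{j_l}\delta_{j_l}}{\pi_{j_l}} .$$

Then $\mathbb E\tilde g=g$, and $\tilde g$ is a complex response of order $4pML$. By (3) and (5), $\sum_j\|\mathcal T_T(\phi_j)\|^2\le2M^2$. Hence, for every prefix seminorm,

$$\mathbb E\|\tilde g-g\|^2\le\frac1L\sum_{j:\,\pi_j>0}\frac{\|\phi_j\delta_j\|^2}{\pi_j}\le\frac{2M^2}L\|\delta\|^2\le\beta^2\|\delta\|^2.\tag{21}$$

*A random response.* Independently, draw $i$ uniformly from $\{1,\dots,J\}$ and two uniform signs $\varsigma_1,\varsigma_2$. Define

$$Y_c=y^0-\tilde g+\varsigma_1\sqrt J\,(\delta_i-\phi_i\tilde g),\qquad Y=\operatorname{Re}Y_c+\varsigma_2\operatorname{Im}Y_c .$$

By Lemma 1, $Y_c$ is a complex response of order $16pML$, and $Y$ is a response of order $32pML$. Averaging over the signs and over $i$ gives

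$$\mathbb E\|y^\circ-Y\|^2=\mathbb E\|e+\tilde g\|^2+\mathbb E\|\delta-\Phi\tilde g\|^2 .$$

By (21) and (6), the right-hand side exceeds $\|e+g\|^2+\|\delta-\Phi g\|^2$ by an amount between $0$ and $2\beta^2\|\delta\|^2$. Also,

$$(\|e\|+\|\delta\|)^2\le(2\|e\|+\|\mathbf e\|)^2\le5(\|e\|^2+\|\mathbf e\|^2).$$

Using (7) and $4\beta+4\beta^2\le5\beta$, we conclude that for every prefix seminorm

$$\Big|\,\mathbb E\|y^\circ-Y\|^2-\|\mathbf e\|^2\Big|\le25\beta\,(\|e\|^2+\|\mathbf e\|^2).\tag{22}$$

*Conclusion.* For $\|\cdot\|_{\rm d}$, inequality (22) gives

$$\mathbb E\|y^\circ-Y\|_{\rm d}^2\le1+50\beta\le(1+25\beta)^2 .$$

Now apply (22) to $\|\cdot\|_{(1)}$ and to $\|\cdot\|_{(0)}$, and subtract. By (4), both $\|e\|_{(0)}^2$ and $\|\mathbf e\|_{(0)}^2$ are at most $q$. Therefore

$$\mathbb E\|y^\circ-Y\|_{\rm f}^2\ge\|\mathbf e\|_{\rm f}^2-25\beta\,(\|e\|_{\rm f}^2+\|\mathbf e\|_{\rm f}^2+4q).$$

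By Lemma 7, the left-hand side is at most $E_{n',1+25\beta}(u)$. So is $\|e\|_{\rm f}^2$, because $y^0$ is feasible. Taking the supremum over admissible families proves (20). ∎

### D. Main Result

Identify a test law at $\mu$ with the real vector $\xi$ formed by the real and imaginary parts of its coefficients. The left-hand side of (18) is then $\|N_\mu(u)\xi\|^2$, where the real matrix $N_\mu(u)$ is affine in $u$. The right-hand side is $\xi^\top S_\mu(\alpha,Z)\xi$, where the real symmetric matrix $S_\mu$ is linear in the multipliers. Both matrices are computed from the data by convolutions and matrix products.

**Theorem 9.** Let $\rho\le1$, and suppose that an $(n,1)$-feasible response exists. Let $\eta\in(0,1]$ and $\beta=\eta/200$, and take $M$ and $n'$ as in Lemmas 5 and 8. Consider the program

$$\begin{aligned}\min_{u,\ \alpha_1,\alpha_2\ge0,\ Z_1,Z_2\ge0}\quad&\|u\|_R^2+(1+\beta)\,\omega(\alpha,Z)+\beta q\\ \text{s.t.}\quad&\begin{bmatrix}I&N_\mu(u)\\N_\mu(u)^\top&S_\mu(\alpha,Z)\end{bmatrix}\ge0\quad\text{for all }\mu\in\mathcal P .\end{aligned}\tag{23}$$

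Let $\Gamma(u)$ be its value for fixed $u$, with $\Gamma(u)=\infty$ if no multipliers are feasible. Then, for every $u$,

$$W_{n,1}(u)\le\Gamma(u)\le(1+\eta)\,W_{n',1+\eta}(u)+\eta\,\epsilon^2\|Q\|.\tag{24}$$

If (23) is feasible, it has an optimal input $u^*$, and its optimal value $\gamma^*$ satisfies

$$W_{n,1}(u^*)\le\gamma^*\le(1+\eta)\inf_uW_{n',1+\eta}(u)+\eta\,\epsilon^2\|Q\| .$$

The comparison order obeys

$$n'\le p\,\big(2n(\ell+1)/\eta\big)^{K/\eta},\qquad\ell\le\log_2\min\{T,\ 1/(1-\rho)\}.$$

*Proof.* By the Schur complement, the LMI at $\mu$ is equivalent to (18) for all test laws at $\mu$. Lemma 6 therefore gives

$$\Gamma(u)=\|u\|_R^2+(1+\beta)V(u)+\beta q ,$$

and (19) gives the first inequality in (24). The second follows from (20), because $25\beta\le\eta$ and

$$\frac{(1+\beta)(1+25\beta)}{1-25\beta}\le1+\eta,\qquad\frac{100\beta(1+\beta)}{1-25\beta}+\beta\le\eta .$$

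Admissibility does not depend on $u$, so $V$ is a supremum of nonnegative continuous functions of $u$. Since $R>0$, the function $\Gamma$ is lower semicontinuous and coercive. It attains its minimum whenever it is finite somewhere, and Lemma 6 supplies optimal multipliers. The bound on $n'$ follows from (8). ∎

### E. Implementation Aspects

One more Schur complement makes the cost in (23) linear. The program has fewer than $2^{\ell+1}\le2T$ LMIs of size

$$2(M+1)(1+pm+2p)+2pT_f ,$$

and two matrix multipliers of size $T$. For fixed $\eta$, its size is polynomial in $n,m,p$ and $T$. Unlike the program of [1], it grows with the length of the historical record.

**Remark 10.** The right-hand side of (24) is finite for every $u$ if $T_{\rm ini}\ge n'$ and $\bar u$ is persistently exciting of order $n'+1$, meaning that its Hankel matrix of depth $n'+1$ has full row rank.

To see this, write a response of order $n'$ as $(bv+c)/a$, and suppose that its seminorm $\|\cdot\|_{\rm d}$ vanishes. The coefficients of $b\bar u$ with indices $n',\dots,T_d-1$ then vanish. Hence $b=0$, and then $c=0$. Since the $n'$-denominators form a compact set, $(b,c)$ is bounded on the feasible responses.

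This order of excitation grows at most polylogarithmically with $T_f$. The Hankel representation in [1] requires the order $T_{\rm ini}+T_f+n$.

**Remark 11.** Under strict feasibility, the noise level need not be enlarged. Suppose that $y^0$ is $(n,1-\zeta)$-feasible for some $\zeta>0$, and let $t=\eta/(\eta+\zeta)$. If $y$ is $(n',1+\eta)$-feasible, then $(1-t)y+ty^0$ is $(n'+n,1)$-feasible. The triangle inequality gives

$$W_{n',1+\eta}(u)\le(1+2\eta/\zeta)^2\,W_{n'+n,1}(u).$$

## V. Generalizations

### A. Constraints and Known Initial Rest

Since (24) holds for each $u$, any convex input constraint can be added to (23).

An output constraint $\sum_k\|y_k-r'_k\|_{Q'}^2\le\gamma'$ over the control horizon is handled by a second copy of the LMIs. This copy is built from $(Q',r')$ and has its own multipliers. Marking the corresponding quantities by primes, we impose $(1+\beta)\omega'+\beta q'\le\gamma'$. Every feasible input then satisfies the output constraint for all $(n,1)$-feasible responses. Conversely, every input with $(1+\eta)E'_{n',1+\eta}(u)+\eta q'\le\gamma'$ satisfies the added conditions for some multipliers.

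Suppose next that the online run is known to start from the zero state and that $T_{\rm ini}=0$. Restrict all responses accordingly, and set $\chi^o=0$ in the test laws. The constructions of Section IV preserve this restriction, and (4) holds with $q=0$. The guarantee becomes purely multiplicative:

$$W_{n,1}(u)\le\Gamma(u)\le(1+\eta)\,W_{n',1+\eta}(u).$$

### B. Twice the Order, with Constant Factors

In this subsection, $\rho<1$ and $n=2l$ is even. The online run continues forever, with zero input and zero reference after the horizon, and the sum defining $\|\cdot\|_{\rm f}$ extends to infinity. We write $E^\infty_{k,\theta}$ and $W^\infty_{k,\theta}$ for the resulting worst-case quantities. A bank may now delay energy without losing it, which allows much smaller filters.

Let $\mathcal D$ be the set of real $2$-denominators.

**Lemma 12.** For every real $n$-denominator $a$, there are a random $d\in\mathcal D$ and a random $\varkappa>0$ such that $\mathbb E\,|\varkappa a/d^{\,l}|^2=1$ on the unit circle.

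*Proof.* Factor $a=d_1\cdots d_l$ with $d_j\in\mathcal D$, and let $t$ be uniformly distributed on the probability simplex in $\mathbb R^l$. Feynman's formula [22] states that

$$\prod_jX_j^{-1}=\mathbb E\Big(\sum_jt_jX_j\Big)^{-l}\qquad\text{for }X_j>0 .$$

Apply it with $X_j=|d_j|^2$. By the Fejér–Riesz theorem, $\sum_jt_j|d_j|^2$ is a positive multiple of $|d|^2$ on the circle, where $d=(1-\lambda_1z)(1-\lambda_2z)$ is real and $|\lambda_i|<1$. It remains to show that $|\lambda_i|\le\rho$.

On the circle, $|d|^2=P(x)$ with $x=\operatorname{Re}z$ and $P(x)=\prod_i(1+\lambda_i^2-2\lambda_ix)$. Put

$$\mathsf A=(\rho^{-1}+\rho)/2,\qquad\mathsf B=(\rho^{-1}-\rho)/2 .$$

Then $d\in\mathcal D$ exactly when $P$ has no zero in the open ellipse with semi-axes $\mathsf A$ and $\mathsf B$. Let $P_2$ be the coefficient of $x^2$ in $P$. We claim that this condition is equivalent to

$$P>0\ \text{ on }(-\mathsf A,\mathsf A),\qquad P(x)\ge P_2\mathsf B^2(1-x^2)\ \text{ on }[-1,1].\tag{25}$$

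The first condition excludes exactly the real zeros in the ellipse, so assume that it holds. There are three cases.

- If $P_2\le0$, there are no nonreal zeros, and the second condition is automatic.
- If $P_2>0$ and the zeros are real, they lie on the same side of the ellipse. The second condition follows from $(\mathsf A\mp x)^2=\mathsf B^2(1-x^2)+(\mathsf Ax\mp1)^2$.
- If the zeros are $x_0\pm\mathrm iy_0$ with $y_0\ne0$, then
$$P(x)/P_2-\mathsf B^2(1-x^2)=(\mathsf Ax-x_0/\mathsf A)^2+\mathsf B^2\big(x_0^2/\mathsf A^2+y_0^2/\mathsf B^2-1\big).$$
This is nonnegative if the zeros are not in the open ellipse. Otherwise it is negative at $x=x_0/\mathsf A^2\in[-1,1]$.

This proves the claim. The conditions (25) are preserved by convex combinations and positive scaling, so $d\in\mathcal D$. ∎

For $d\in\mathcal D$, use the test laws $\xi=(\phi,\psi,\chi)=(a,b,c)/d^{\,l}$. Here $a,b,c$ are arbitrary real polynomials with $\deg a,\deg b\le n$ and $\deg c<n$. Let $\hat y$ be $y^\circ$ with $y_{\rm ini}$ replaced by a decision variable, and put $\hat e(\xi)=\phi\hat y-\psi v-\chi$.

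Define $\Gamma^\infty(u)$ as the infimum of $\|u\|_R^2+\alpha+\int d\Omega$ over $\hat y$, over $\alpha\ge0$, and over finite nonnegative measures $\Omega$ on the unit circle, subject to

$$\|\hat e(\xi)\|_{\rm f}^2\le\alpha\|e(\xi)\|_{\rm d}^2+\int|\phi|^2\,d\Omega\qquad\text{for all }d\in\mathcal D\text{ and all }\xi.\tag{26}$$

This is a semi-infinite program that is jointly convex in $(u,\hat y,\alpha,\Omega)$.

**Theorem 13.** Let $\rho<1$, let $n$ be even, and suppose that an $(n,1)$-feasible response exists. For every $u$,

$$W^\infty_{n,1}(u)\le\Gamma^\infty(u)\le2\,W^\infty_{2n,3}(u).$$

*Proof.* Let $y=(bv+c)/a$ be $(n,1)$-feasible, and take the random test law $\xi=\varkappa(a,b,c)/d^{\,l}$ given by Lemma 12. Then

$$e(\xi)=\phi(y^\circ-y),\qquad\hat e(\xi)=\phi(\hat y-y),\qquad\mathbb E|\phi|^2=1\ \text{ on the circle}.$$

By Parseval's identity, $\phi$ preserves total energy in expectation. By causality, it cannot increase the expected energy on an initial window. It therefore cannot decrease the expected energy after that window. Taking expectations in (26) gives $\|y^\circ-y\|_{\rm f}^2\le\alpha+\int d\Omega$, which proves the first inequality.

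For the second, assume that $E^\infty_{2n,3}(u)<\infty$. After an orthogonal change of output coordinates, $Q$ is diagonal. Fix an $(n,1)$-feasible response $y^0$, put $e=y^\circ-y^0$, and define $\kappa\ge0$ by

$$4\kappa^2=E^\infty_{2n,3}(u)-\|e\|_{\rm f}^2 .$$

For any test law, let $\delta=\phi y^0-\psi v-\chi$. Let $\delta^{(i)}$ be $\delta$ with all output channels except the $i$th set to zero. By Lemma 1.2, $\delta^{(i)}$ is produced from $(y^0,v)$ with $n$ additional states. Hence $y^0\pm t\delta^{(i)}$ are $(2n,3)$-feasible whenever $|t|\,\|\delta^{(i)}\|_{\rm d}\le2$.

Averaging the two tracking errors gives $t^2\|\delta^{(i)}\|_{\rm f}^2\le4\kappa^2$ for all such $t$. Thus $\|\delta^{(i)}\|_{\rm f}\le\kappa\|\delta^{(i)}\|_{\rm d}$. Summing squares over $i$ gives $\|\delta\|_{\rm f}\le\kappa\|\delta\|_{\rm d}$.

Choose the free part of $\hat y$ equal to the recent part of $y^0$, and put $g=\hat y-y^0$. Then $\hat e(\xi)=\phi g+\delta$ and $e(\xi)=\phi e+\delta$, so

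$$\|\hat e(\xi)\|_{\rm f}^2\le2\|\phi g\|_{\rm f}^2+4\kappa^2\|\phi e\|_{\rm d}^2+4\kappa^2\|e(\xi)\|_{\rm d}^2 .$$

The signal $g$ vanishes on the recent window. By Parseval's identity, $\|\phi g\|_{\rm f}^2=\int|\phi|^2d\Omega_1$, where $\Omega_1$ is the spectral measure of $Q^{1/2}g^o$ and has mass $\|e\|_{\rm f}^2$. Likewise, $\|\phi e\|_{\rm d}^2\le\int|\phi|^2d\Omega_2$, where $\Omega_2$ is the sum of the spectral measures of the two normalized noise records and has mass at most $1$.

So (26) holds with $\alpha=4\kappa^2$ and $\Omega=2\Omega_1+4\kappa^2\Omega_2$. For this choice,

$$\alpha+\int d\Omega\le8\kappa^2+2\|e\|_{\rm f}^2=2E^\infty_{2n,3}(u).\qquad∎$$

## VI. Conclusions

We have studied the worst-case tracking problem of [1] with noise in the historical outputs, assuming exact inputs, one energy bound, and poles in the closed unit disc. For each fixed accuracy, a single SDP of polynomial size certifies the cost for all consistent plants of order $n$. Up to arbitrarily small losses in cost and noise level, it is no more conservative than the exact min-max design for an order polynomial in $n$, $p$ and $\log T$.

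Three questions remain open. We have not shown that a larger comparison order is computationally necessary. We do not know whether an order linear in $n$ is compatible with losses tending to zero. Finally, exponentially unstable plants and actuator disturbances, both of which [1] allows when the historical data are exact, are not covered.
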